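\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\left\|#1\right\|_1}
\newcommand{\supp}{\operatorname{supp}}

\title{Non-negative Sparse Recovery from Local Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

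\begin{document}
\maketitle

\begin{abstract}
The non-negative least residual recovers all non-negative $S$-sparse vectors in $\R^N$ from $2S+1$ dense measurements. For sparse matrices the known guarantees lose a factor of the column weight. In this work the measurements are taken by sensors, each of which sees an arbitrary prescribed set of coordinates. If every sensor returns at least $r\geq 3$ measurements, the entries can be chosen so that all non-negative vectors of sparsity $\lfloor(\frac12-\frac1r)h\rfloor$ are recovered. Here $h$ is the largest Kruskal rank that the sensors permit, and sparsity $\frac h2$ is impossible unless $h=N$. For an arbitrary family of supports, $2r+1$ measurements per sensor suffice whenever some decoder succeeds with $r$, and for every $r\geq4$ there is a family for which $2r$ do not. The least column weight of a suitable $M\times N$ matrix is determined up to an absolute factor for all $N\geq4S$ and $M\geq2S+1$. Lastly, for $N\geq 4S$ and $0<\epsilon\leq1$ there are integer matrices with at most $(2+\epsilon)S+1$ rows and column weight $\Oh(\epsilon^{-2}\ln\frac NS)$ whose noise amplification is bounded by a large constant that depends only on $\frac NS$ and $\epsilon$.
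\end{abstract}

\section{Introduction}
A non-negative vector $\x\in\R^N$ with at most $S$ non-zero entries is to be estimated from $M$ noisy linear measurements $\y\approx\A\x$. The simplest convex decoder for this task is the non-negative least residual, which minimizes $\|\A\z-\y\|$ over all $\z\geq0$. Zarucha and Jung \cite{ZJ} showed that it succeeds for all such $\x$, and is then robust to noise, exactly if every non-zero vector in the kernel of $\A$ has more than $S$ negative entries. They call this the signed kernel condition of order $S$. Vandermonde matrices satisfy it with $M=2S+1$, which is minimal for $N>2S$ \cite[Theorems~3.4 and~3.7]{ZJ}, see also \cite{DT}.

Every row of a Vandermonde matrix involves every coordinate. In pooled testing, sensor networks or network tomography a measurement can involve only certain coordinates, and a coordinate can enter only a few measurements. For an unrestricted decoder the effect of such constraints is described by Hall's marriage theorem: the zero pattern of $\A$ determines the largest possible Kruskal rank $h$. For the convex decoder much less is known. Let $d$ be the column weight, i.e.\ the largest number of non-zero entries in a column. Lossless expanders need $M$ of order $dS$ \cite{BGIKS}. The closest result to this work is due to Khajehnejad, Dimakis, Xu and Hassibi \cite{KDXH}. They proved that a non-zero kernel vector of a non-negative matrix with Kruskal rank $h$ has at least $\frac hd$ negative entries. This again requires $M$ of order $dS$. For large $S$ and $M\in\Oh(S)$, however, $d$ must grow like $\ln\frac NS$. Neither approach therefore reaches the sampling rate of the dense case.

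In this work the factor $d$ is removed. The rows are grouped into sensors, and all rows of a sensor share one prescribed support. The following is proven.
\begin{enumerate}
\item If every sensor has at least $r\geq3$ rows, the entries can be chosen to give the signed kernel condition of order $\lfloor(\frac12-\frac1r)h\rfloor$, however the supports overlap (Corollary~\ref{cor:order}). For $h<N$ the order cannot exceed $\frac{h-1}2$. The explicit entries have exponentially many bits. At the cost of a factor $1+\epsilon$ in the order, random entries with polynomially many bits suffice for each fixed $\epsilon>0$.
\item If any decoder recovers the non-negative vectors with supports in a given family from $r$ measurements per sensor, then the non-negative least residual does so from $2r+1$ suitable measurements per sensor. For every $r\geq4$ this is optimal for some family (Theorems~\ref{thm:price} and~\ref{thm:gap}).
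\item For $N\geq4S$ and $M\geq2S+1$ the least column weight that allows the signed kernel condition of order $S$ is, up to an absolute factor,
\[
\min\Big\{S,\;1+\frac{\ln(N/S)}{\ln(M/(2S))}\Big\}.
\]
The lower bound holds already for injectivity on all $S$-sparse vectors (Theorem~\ref{thm:weight}).
\item For $N\geq4S$ and fixed $\epsilon\in(0,1]$, the optimal order of the column weight is attained with at most $(2+\epsilon)S+1$ rows, polynomial time decoding and a noise amplification that depends only on $\frac NS$ and $\epsilon$ (Theorem~\ref{thm:robust}). The bound on the amplification is exponential in a power of $\frac NS$.
\end{enumerate}
The last result is compared with earlier constructions in Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{Uniform Recovery with the Non-negative Least Residual for $N\geq4S$ and Fixed $\epsilon$}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
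matrix & rows & column weight\\\hline
Vandermonde \cite{DT,ZJ} & $2S+1$ & $2S+1$\\\hline
expander \cite{BGIKS,KDXH} & $\Oh(S\ln\frac NS)$ & $\Oh(\ln\frac NS)$\\\hline
Theorem~\ref{thm:robust} & at most $(2+\epsilon)S+1$ & $\Oh(\ln\frac NS)$\\\hline
\end{tabular}
\end{table}

The matrices place a small Vandermonde matrix on every sensor, as in Tanner's codes \cite{Tanner}, and scale its columns by weights of very different sizes. The weights make overlapping sensors see different dominant coordinates. That generic weights lead to forests is familiar from tropical linear algebra \cite{SZ}, and the random weights follow the isolation lemma \cite{MVV}. The new step is to apply both to the negative entries alone, by means of a quantitative rule of signs. The GM-MDS theorem \cite{Lovett,YH} also realizes zero patterns, even inside the row space of one Vandermonde matrix. It requires $h=M$, so that every row has fewer than $M$ zeros.

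\section*{Notation}
Set $[N]:=\{1,\dots,N\}$ and let $\#T$ be the cardinality of $T$. The vector $\vv|_T$ agrees with $\vv$ on $T$ and vanishes elsewhere. The negative set of $\vv$ is $\{n:v_n<0\}$, and $v_n^-:=\max\{-v_n,0\}$. The $S$-sparse vectors in $\R^N$ form the set $\Sigma_S$. The Kruskal rank of a matrix is the largest $h$ such that any $h$ columns are linearly independent. Signals and residuals are both measured in the $\ell_1$-norm. All constants hidden in $\Oh(\cdot)$ are absolute.

\section{Sensors and Recovery Conditions}
The constraints on the matrix are described as follows.
\begin{Definition}
An architecture consists of sets $\Gamma_1,\dots,\Gamma_B$ with union $[N]$, called sensors, and of numbers $r_1,\dots,r_B\in\mathbb N$ with sum $M$. A matrix $\A\in\R^{M\times N}$ conforms to it if $\A$ is a stack of blocks $\A_b\in\R^{r_b\times N}$ whose columns outside $\Gamma_b$ vanish. For $U\subset[N]$ set
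\[
\Nb(U):=\{b:\Gamma_b\cap U\neq\emptyset\},\qquad
r(U):=\sum_{b\in\Nb(U)}r_b,\qquad
k(U):=\sum_{b\in\Nb(U)}k_b,\qquad\text{where }k_b:=\Big\lfloor\frac{r_b-1}2\Big\rfloor.
\]
The set $U$ is overloaded if $\#U>r(U)$. The Hall number $h$ is the largest integer $h\leq N$ such that no set with at most $h$ elements is overloaded.
\end{Definition}
The columns of an overloaded set are dependent in every conforming matrix. By Hall's theorem a generic conforming matrix has Kruskal rank exactly $h$.
\begin{Definition}
A matrix $\A$ recovers $T\subset[N]$ if no non-zero $\vv\in\ker(\A)$ has its negative set contained in $T$. It has the signed kernel condition of order $S$ if it recovers all $T$ with $\#T\leq S$.
\end{Definition}
For a non-empty family $\K$ of subsets of $[N]$, let $C_\K$ be the set of non-negative vectors whose support is contained in a member of $\K$.
\begin{Proposition}[Adapted from Theorems 2.2 and 2.3 of \cite{ZJ}]\label{prop:zj}
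The following are equivalent:
\begin{enumerate}
\item $\A$ recovers every $T\in\K$.
\item Every $\x\in C_\K$ is the unique minimizer of $\norm{\A\z-\A\x}$ over $\z\geq0$.
\item There is a constant $D$ such that $\norm{\x^\#-\x}\leq D\norm{\y-\A\x}$ for all $\x\in C_\K$, all $\y$ and all minimizers $\x^\#$ of $\norm{\A\z-\y}$ over $\z\geq0$.
\end{enumerate}
The matrices with these properties form an open set.
\end{Proposition}
\begin{proof}
The set $\R_+^N-C_\K$ is the union over $T\in\K$ of the cones $\{\vv:v_n\geq0\text{ for all }n\notin T\}$. It is thus a closed cone, which is the hypothesis of the cited theorems.
\end{proof}
Overloaded sets limit what can be recovered.
\begin{Proposition}\label{prop:nec}
Let $\A$ conform to an architecture.
\begin{enumerate}
\item If $h<N$ and $\A$ has the signed kernel condition of order $S$, then $S\leq\frac{h-1}2$.
\item If $\A$ is injective on $C_\K$, then no subset of a member of $\K$ is overloaded.
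\end{enumerate}
\end{Proposition}
\begin{proof}
If $h<N$, an overloaded set with $h+1$ elements supports a non-zero kernel vector. This vector has more than $S$ entries of each sign, so $2S+2\leq h+1$. For the second statement note that every vector supported on $T\in\K$ is a difference of two elements of $C_\K$. The columns in $T$ are therefore independent.
\end{proof}
If the sensors have one row each, non-negative matrices can stay far below the first bound.
\begin{Example}\label{ex:star}
Let $N=B+1$, $\Gamma_b=\{b,N\}$ and $r_b=1$, so that $h=B$. A non-negative conforming matrix either has a zero column, or its last column is a non-negative combination of the others. It never has the signed kernel condition of order $1$.
\end{Example}

\section{Local Vandermonde Matrices}
In this section it is shown that three rows per sensor rule out the behavior of Example~\ref{ex:star}.
\begin{Definition}\label{def:lv}
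Fix an architecture, an integer $\Delta\geq\max_b\#\Gamma_b$, an integer $R\geq\max_b(3\Delta)^{r_b}$ and integer weights $w_{b,n}\geq0$ for $n\in\Gamma_b$. Let $i_b(n)\in[\Delta]$ be the position of $n$ in $\Gamma_b$. The local Vandermonde matrix is the conforming matrix with
\[
(\A_b)_{a,n}:=R^{w_{b,n}}\,i_b(n)^{a-1}\qquad\text{for }a\in[r_b],\ n\in\Gamma_b.
\]
The level of a non-zero entry $v_n$ is $\phi_n:=\lfloor\log_R|v_n|\rfloor$. For $T\subset[N]$, any $\phi:T\to\mathbb Z$ and $b\in\Nb(T)$, the set of leaders is
\[
D_b(T,\phi):=\big\{n\in T\cap\Gamma_b:\ w_{b,n}+\phi_n\geq w_{b,n'}+\phi_{n'}-1\text{ for all }n'\in T\cap\Gamma_b\big\}.
\]
\end{Definition}
A sensor can return a small value only if it has many leaders.
\begin{Lemma}[Quantitative Rule of Signs]\label{lem:signs}
Let $\A$ be a local Vandermonde matrix and let $\vv$ have support $U$, negative set $T$ and levels $\phi$. Let $b\in\Nb(U)$ and $\mu_b:=\max_{n\in\Gamma_b}R^{w_{b,n}}|v_n|$. If $\norm{\A_b\vv}<\frac{\mu_b}R$, then $b\in\Nb(T)$ and
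\[
\#D_b(U,\phi)\geq r_b+1,\qquad \#D_b(T,\phi)\geq k_b+1.
\]
\end{Lemma}
\begin{proof}
Set $z_n:=R^{w_{b,n}}v_n$ for $n\in\Gamma_b$, and call $n$ large if $|z_n|\geq\frac{\mu_b}R$. Suppose that the sequence of large entries has at most $r_b-1$ sign changes. Then there is a polynomial $p(\xi)=\pm\prod_l(2\xi-2c_l-1)$, with at most $r_b-1$ factors and $c_l\in[\Delta-1]$, such that $p(i_b(n))z_n>0$ for all large $n$. On $[\Delta]$ it satisfies $1\leq|p|\leq(2\Delta)^{r_b-1}$, and its coefficients have absolute value at most $(3\Delta)^{r_b-1}$. Hence
\[
\frac23\mu_b\leq\mu_b-\Delta(2\Delta)^{r_b-1}\frac{\mu_b}R\leq\sum_{n\in\Gamma_b}p(i_b(n))z_n\leq(3\Delta)^{r_b-1}\norm{\A_b\vv}<\frac13\mu_b,
\]
which is a contradiction. So there are $r_b+1$ large entries of alternating sign, and at least $k_b+1$ of them are negative. Every large $n$ satisfies $w_{b,n}+\phi_n\geq\lfloor\log_R\mu_b\rfloor-1$, while $w_{b,n'}+\phi_{n'}\leq\lfloor\log_R\mu_b\rfloor$ for all $n'\in U\cap\Gamma_b$. Thus the large entries are leaders of $U$, and the negative ones are leaders of $T$.
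\end{proof}
It remains to choose weights for which a small set cannot supply leaders to many sensors. One explicit and one random choice are given.
\begin{Lemma}\label{lem:forest}
Number the pairs $(b,n)$ with $n\in\Gamma_b$ by $j=1,2,\dots$ and give the $j$-th pair the weight $N2^j$. Then for all $T\neq\emptyset$ and all $\phi:T\to\mathbb Z$ one has
\[
\sum_{b\in\Nb(T)}\big(\#D_b(T,\phi)-1\big)\leq\#T-1.
\]
\end{Lemma}
\begin{proof}
Join every $b\in\Nb(T)$ to its leaders. Suppose that this bipartite graph has a cycle $n_0,b_1,n_1,\dots,b_l,n_l=n_0$. Then $l\leq N$ and $|w_{b_i,n_i}+\phi_{n_i}-w_{b_i,n_{i-1}}-\phi_{n_{i-1}}|\leq1$ for all $i$. The levels cancel in the sum over $i$, so
\[
\Big|\sum_{i=1}^l\big(w_{b_i,n_i}-w_{b_i,n_{i-1}}\big)\Big|\leq N.
\]
The left hand side is $N$ times the absolute value of a signed sum of distinct powers $2^j$ with $j\geq1$, hence at least $2N$. So the graph is a forest and has at most $\#T+\#\Nb(T)-1$ edges.
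\end{proof}
\begin{Lemma}\label{lem:random}
Let the weights be independent and uniform on $\{0,\dots,W-1\}$. Fix $T$, $\phi$ and $Y\subset\Nb(T)$. The probability that $\#D_b(T,\phi)\geq k_b+1$ for all $b\in Y$ is at most $(2\Delta^2/W)^{\sum_{b\in Y}k_b}$.
\end{Lemma}
\begin{proof}
By independence it suffices to consider one sensor with $k_b\geq1$. There are at most $\Delta^{k_b+1}$ ways to choose a leader $n_0$ that maximizes $w_{b,n}+\phi_n$ together with $k_b$ further leaders. Given $w_{b,n_0}$, each further leader has at most two admissible weights. The probability is thus at most $\Delta^{k_b+1}(2/W)^{k_b}\leq(2\Delta^2/W)^{k_b}$.
\end{proof}
The following theorem is the main result on general architectures.
\begin{Theorem}[Rule of Signs for Overlapping Sensors]\label{thm:main}
Fix an architecture and $\epsilon\in[0,1]$. There is a conforming matrix $\A$ with non-negative integer entries such that the negative set $T$ of every non-zero $\vv\in\ker(\A)$ satisfies
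\[
(1+\epsilon)\,\#T>k(T)\qquad\text{and}\qquad r(T)\geq h.
\]
If $h=N$, the kernel is trivial. For $\epsilon=0$ the matrix is explicit. For $\epsilon>0$ its entries have at most $M(2N)^{\Oh(1/\epsilon)}$ bits, and a random construction finds it with probability at least $\frac12$.
\end{Theorem}
\begin{proof}
Set $\Delta:=N$ and $R:=(3N)^M$, and let $U$ denote the support of $\vv$. It is enough to show that
\begin{equation}\label{eq:goal}
\Nb(T)=\Nb(U),\qquad(1+\epsilon)\#T>k(T),\qquad U\text{ contains an overloaded set }U'.
\end{equation}
Indeed, any $r(U')+1$ elements of $U'$ form an overloaded set. Hence $h\leq r(U')<N$, and $r(U')\leq r(U)=r(T)$.

Let $\epsilon=0$ and let $\A$ be the local Vandermonde matrix with the weights of Lemma~\ref{lem:forest}. Lemma~\ref{lem:signs} applies to every $b\in\Nb(U)$. This gives $\Nb(T)=\Nb(U)$, and in particular $T\neq\emptyset$. Applying Lemma~\ref{lem:forest} to $T$ and to $U$ yields $k(T)\leq\#T-1$ and $r(U)\leq\#U-1$. This proves \eqref{eq:goal}.

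Now let $\epsilon>0$, set $W:=\lceil(40N^6)^{1/\epsilon}\rceil$ and draw the weights as in Lemma~\ref{lem:random}. Call a pair $(T,\phi)$ bad if $T\neq\emptyset$, $k(T)\geq(1+\epsilon)\#T$ and $\#D_b(T,\phi)\geq k_b+1$ for all $b\in\Nb(T)$. The leaders do not change if $\phi$ is shifted, or if a gap of more than $W+1$ between consecutive values of $\phi$ is shortened to $W+1$. So only functions with values in $\{0,\dots,2NW-1\}$ need to be considered. By Lemma~\ref{lem:random} a bad pair exists with probability at most
\[
\sum_{s\geq1}\Big(N\cdot2NW\cdot\Big(\frac{2N^2}W\Big)^{1+\epsilon}\Big)^s\leq\sum_{s\geq1}5^{-s}=\frac14.
\]
Let $\A'$ be the resulting local Vandermonde matrix. Set $H:=2^{M+N+2}N$ and $Q:=MNHR$. Let $\mathbf P$ be a conforming matrix whose permitted entries are independent and uniform on $\{0,\dots,H-1\}$, and set $\A:=Q\A'+\mathbf P$.

Consider a square submatrix whose permitted positions contain a perfect matching. Its determinant is a non-zero polynomial of degree at most $N$ in the entries of $\mathbf P$. By the Schwartz--Zippel lemma it vanishes with probability at most $\frac NH$, and there are at most $2^{M+N}$ submatrices. So with probability at least $\frac12$ no such determinant vanishes and no bad pair exists. Assume this.

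Let $\A\vv=0$ with $\vv\neq0$. If $U$ had no overloaded subset, Hall's theorem would match its columns to distinct rows, and these columns would be independent. So $U'$ exists. For $b\in\Nb(U)$ one has
\[
\norm{\A'_b\vv}=\frac1Q\norm{\mathbf P_b\vv}<\frac{MNH}Q\max_{n\in\Gamma_b}|v_n|\leq\frac{\mu_b}R.
\]
Lemma~\ref{lem:signs} for $\A'$ gives $\Nb(T)=\Nb(U)$ and $\#D_b(T,\phi)\geq k_b+1$ on this set. Since $(T,\phi)$ is not bad, \eqref{eq:goal} follows. The entries of $\A$ are at most $QR^WN^M+H$, which gives the bound on the bits.
\end{proof}
\begin{Corollary}\label{cor:order}
The matrix of Theorem~\ref{thm:main} has the following properties.
\begin{enumerate}
\item It recovers every $T$ such that $k(U)\geq(1+\epsilon)\#U$ for all $U\subset T$.
\item It has the signed kernel condition of order $\lfloor\frac{\gamma h}{1+\epsilon}\rfloor$, where $\gamma:=\min_b\frac{k_b}{r_b}$. If $r_b\geq r\geq3$ for all $b$, then $\gamma\geq\max\{\frac14,\frac12-\frac1r\}$.
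\end{enumerate}
\end{Corollary}
\begin{proof}
The negative set $U$ of a non-zero kernel vector satisfies $(1+\epsilon)\#U>k(U)\geq\gamma\,r(U)\geq\gamma h$.
\end{proof}
Note that the order does not depend on the column weight, and that it approaches the bound of Proposition~\ref{prop:nec} as $r$ grows. For $\epsilon=0$ and one sensor with $2S+1\leq N$ rows one has $\gamma h=S$, which is the Vandermonde result of \cite{ZJ}. In general the first statement says that a sensor with $2k_b+1$ rows can serve any $k_b$ of its coordinates, and that recovery succeeds whenever the support can be distributed among the sensors in this way. The decoder is not given this distribution. It is a linear program, so for fixed $\epsilon>0$ it runs in time polynomial in $M$, $N$ and the bits of $\y$.

\section{Structured Supports}
In this section the non-negative least residual is compared with an unrestricted decoder on an arbitrary family of supports.
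\begin{Theorem}[Upper Bound for the Price of Convexity]\label{thm:price}
Suppose that some matrix that conforms to an architecture $(\Gamma_b,r_b)_{b\in[B]}$ is injective on $C_\K$. Then a non-negative matrix that conforms to $(\Gamma_b,2r_b+1)_{b\in[B]}$ recovers every $T\in\K$.
\end{Theorem}
\begin{proof}
In the second architecture $k_b=r_b$. By Proposition~\ref{prop:nec} every subset $U$ of a member of $\K$ satisfies $k(U)\geq\#U$. Apply Corollary~\ref{cor:order} with $\epsilon=0$.
\end{proof}
For the family of all $S$-element sets and a single sensor, the convex decoder needs only one row more than the $2S$ rows that give injectivity on $\Sigma_S$. One might expect the same for other families. This is false.
\begin{Theorem}[The Bound $2r+1$ is Optimal]\label{thm:gap}
For every $r\geq4$ there are $N$ and a family $\K$, consisting of all singletons and some $r$-element subsets of $[N]$, with the following properties.
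\begin{enumerate}
\item Some matrix with $r$ rows is injective on $C_\K$.
\item No real matrix with at most $2r$ rows recovers every $T\in\K$.
\end{enumerate}
\end{Theorem}
The proof compares many independent local choices with few sign patterns, as in the counting of non-polytopal spheres \cite{GP,Kalai,PZ}. It uses Warren's theorem \cite{Warren}: $m$ real polynomials of degree at most $D$ in $n\leq m$ variables attain at most $(4\e Dm/n)^n$ sign vectors in $\{-1,1\}^m$.
\begin{proof}
Set $q:=2r+1$ and let $\lambda$ be a large integer. Identify $[N]$ with the grid $[q]\times[2q\lambda]\times[2q\lambda^2]\subset\R^3$, so that $N=4q^3\lambda^3$. A line is a set
\[
V=\{(\xi,\;a+t\xi,\;a'+t^2\xi):\xi\in[q]\}\qquad\text{with }t\in[\lambda],\ a\in[q\lambda],\ a'\in[q\lambda^2].
\]
There are $H:=q^2\lambda^4$ lines, so $\frac HN\to\infty$ as $\lambda\to\infty$. Let $\mathcal V$ consist of all lines and all singletons. Two different members of $\mathcal V$ share at most one point.

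At first the lines are bent apart. Set $\Psi(\xi_1,\xi_2,\xi_3):=(\xi_1,\;\xi_2+\delta\xi_1^2,\;\xi_3+2\delta\xi_1\xi_2)$ and $p_n:=\Psi(n)$. It is claimed that the following holds for small $\delta>0$. For all $V\neq V'$ in $\mathcal V$ there is an affine function $g$ with
\begin{equation}\label{eq:sep}
g(p_n)=0\text{ on }V\cap V',\qquad g(p_n)>0\text{ on }V\setminus V',\qquad g(p_n)<0\text{ on }V'\setminus V.
\end{equation}
The only grid points in the convex hull of a line are its own points, and lines with equal $t$ are parallel. So up to exchanging $V$ and $V'$ there are three cases.
\begin{itemize}
\item The convex hulls of $V$ and $V'$ are disjoint. A strictly separating function for $\delta=0$ also works for small $\delta$.
\item $V$ is a line and $V'$ is its point with parameter $\xi_0$. The affine function $\xi_2-a-t\xi_1-\delta(2\xi_0\xi_1-\xi_0^2)$ takes the value $\delta(\xi-\xi_0)^2$ at the image of the point with parameter $\xi$.
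\item $V$ and $V'$ are lines with $t>t'$ whose convex hulls cross at a point $p$. Let $J$ be the Jacobian of $\Psi$ at $p$ and set $u_t:=(1,t,t^2)$. Then
\[
\Psi(p+\xi u_t)=\Psi(p)+\xi Ju_t+\delta\xi^2(0,1,2t),
\]
and likewise for $t'$. The functional $\ell(\xi_1,\xi_2,\xi_3):=tt'\xi_1-(t+t')\xi_2+\xi_3$ vanishes at $u_t$ and $u_{t'}$. Further, $\ell(0,1,2t)=t-t'>0$ and $\ell(0,1,2t')<0$. Since $J$ tends to the identity as $\delta\to0$, the function $g:=\ell\circ J^{-1}(\,\cdot\,-\Psi(p))$ satisfies \eqref{eq:sep} for small $\delta$.
\end{itemize}
This proves the claim. Now embed $\R^3$ in $\R^{r-1}$. Property \eqref{eq:sep} survives small perturbations of the points, because the at most one equation can be restored by changing the constant term of $g$. So it can be assumed that any $r$ of the points $p_n$ are affinely independent.

Choose an $r$-element set $T_V\subset V$ for every line $V$, and let $\K$ consist of these sets and the singletons. The matrix with columns $(1,p_n)\in\R^r$ is injective on $C_\K$ for every such choice. To see this, let $\x,\x'\in C_\K$ have the same image. If they are supported in the same member of $\K$, they agree by affine independence. Otherwise their supports lie in different $V,V'\in\mathcal V$, and \eqref{eq:sep} gives
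\[
0\leq\sum_ng(p_n)x_n=\sum_ng(p_n)x'_n\leq0.
\]
So both are supported on $V\cap V'$, and the first row shows $\x=\x'$.

It remains to find a choice with the second property. Suppose that $\A$ has at most $2r$ rows and recovers all members of $\K$. By adding zero rows and using the openness in Proposition~\ref{prop:zj}, it can be assumed that $\A$ has $2r$ rows and no vanishing maximal minor. Every line $V$ supports a kernel vector with $q$ non-zero entries. By Cramer's rule their signs are determined by the signs of the $q$ maximal minors within $V$. This vector or its negative has at most $r$ negative entries. So these signs determine an $r$-element set $T_V^*\subset V$ that is not recovered, and $T_V\neq T_V^*$ must hold for all lines.

The $qH$ minors are polynomials of degree $2r$ in $2rN$ variables. For large $\lambda$, Warren's theorem leaves at most $(4\e qH/N)^{2rN}$ possibilities for the collection $(T_V^*)_V$. If the $T_V$ are drawn independently and uniformly, a suitable $\A$ therefore exists with probability at most
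\[
\Big(\frac{4\e qH}N\Big)^{2rN}\Big(1-\tbinom qr^{-1}\Big)^H
\leq\exp\Big(N\Big(2r\ln\frac{4\e qH}N-\tbinom qr^{-1}\frac HN\Big)\Big).
\]
This is less than $1$ for large $\lambda$.
\end{proof}
In geometric terms, for every $r\geq4$ there is a simplicial complex that is linearly embedded in $\R^{r-1}$ but is not a subcomplex of the boundary of any polytope of dimension less than $2r$. This is the largest possible gap, since every complex of dimension $r-1$ lies in the boundary of a cyclic $2r$-polytope.

\section{Minimal Column Weight}
In this section the sensors may be chosen freely, and the column weight is to be minimized. At first a standard probabilistic construction of sensors is needed.
\begin{Lemma}\label{lem:pattern}
Let $S\leq N$ and $B$ be positive integers, $\beta\in(0,1]$ and $\theta:=\frac{\beta S}B<1$. Set
\[
d:=2+\Big\lceil\frac{\ln(3\e^2N/S)}{\ln(1/\theta)}\Big\rceil.
\]
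There are sets $\Gamma_1,\dots,\Gamma_B$ of size at most $d\lceil\frac NB\rceil$ such that every coordinate lies in at least one and at most $d$ of them, and $\#\Nb(U)\geq\beta\,\#U$ whenever $\#U\leq S$.
\end{Lemma}
\begin{proof}
Draw $d$ independent uniform injections of $[N]$ into $[B]\times[\lceil N/B\rceil]$. Put $n$ into $\Gamma_b$ if one of its images has first coordinate $b$. Fix $u\leq S$ and set $\alpha:=\frac{\beta u}B=\frac{\theta u}S$. If a set $U$ of size $u$ violates the claim, then $\Nb(U)$ lies in a set of $\lfloor\alpha B\rfloor$ sensors. There are at most $(\e/\alpha)^{\alpha B}\leq(\e/\alpha)^u$ such sets, and each contains $\Nb(U)$ with probability at most $\alpha^{du}$. Since $\frac Nu\leq\frac N{S\alpha}$, some $U$ of size $u$ fails with probability at most
\[
\Big(\frac{\e N}u\cdot\frac\e\alpha\cdot\alpha^d\Big)^u\leq\Big(\e^2\frac NS\,\theta^{d-2}\Big)^u\leq3^{-u}.
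\]
The sum over $u$ is less than $1$.
\end{proof}
Together with Corollary~\ref{cor:order} this settles the case that $M$ is a large multiple of $S$. Close to $M=2S$ the third row of every sensor has to be saved. The next lemma does so by a local version of the double lexicographic extension that Padrol \cite{Padrol} used to construct neighborly polytopes.
\begin{Lemma}\label{lem:two}
Let $\A$ have the signed kernel condition of order $S'$ and let $1\leq s\leq S'$. Let $\Gamma_1,\dots,\Gamma_B\subset[N]$ be such that every set of $s$ coordinates meets at least $s$ of them. Then two non-negative rows supported in $\Gamma_b$ can be appended for every $b$ so that the resulting matrix has the signed kernel condition of order $S'+s$.
\end{Lemma}
\begin{proof}
At first consider one set $\Gamma$ and any matrix $\A'$. By compactness there is a $K\geq1$ such that
\[
\norm\vv\leq K\Big(\norm{\A'\vv}+\sum_{n\notin T'}v_n^-\Big)
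\]
for all $\vv$ and all sets $T'$ that $\A'$ recovers. Fix $\rho>2NK$ and append the rows $(\rho^n)_{n\in\Gamma}$ and $(n\rho^n)_{n\in\Gamma}$, extended by zeros. Let $T$ meet $\Gamma$, set $t:=\max(T\cap\Gamma)$ and suppose that $\A'$ recovers $T\setminus\{t\}$. Then the new matrix recovers $T$. Otherwise its kernel contains a $\vv\neq0$ whose negative set lies in $T$. This vector satisfies $\norm\vv\leq Kv_t^-$, and $v_n\geq0$ for all $n\in\Gamma$ with $n>t$. A combination of the two new rows gives the contradiction
\[
0=\sum_{n\in\Gamma}\rho^{n-t}\big(2(n-t)-1\big)v_n\geq v_t^--\frac{2N}\rho\norm\vv>0.
\]

Now append such rows for $\Gamma_1,\dots,\Gamma_B$ in this order. Given $T$ with $\#T\leq S'+s$, run through $b=B,\dots,1$ and delete the largest remaining element of $T$ in $\Gamma_b$, if there is one. By the first part $T$ is recovered if $\A$ recovers the final remainder. Suppose that the remainder has more than $S'$ elements. Then it meets at least $s$ of the sets, and each of these has caused a deletion. This gives $\#T>S'+s$, which is false.
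\end{proof}
\begin{Theorem}[Minimal Column Weight]\label{thm:weight}
Let $S\geq1$, $N\geq4S$ and $M\geq2S+1$, and set
\[
d^*:=\min\Big\{S,\;1+\frac{\ln(N/S)}{\ln(M/(2S))}\Big\}.
\]
\begin{enumerate}
\item There is a non-negative $M\times N$ matrix with column weight $\Oh(d^*)$ that has the signed kernel condition of order $S$.
\item Every real $M\times N$ matrix that is injective on $\Sigma_S$ has column weight at least $\frac{d^*}9$. This applies in particular to every matrix with the signed kernel condition of order $S$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Set $L:=\frac NS\geq4$ and $\omega:=\frac M{2S}$.

The second statement is the usual counting argument. Let the column weight be $d\leq S$. A uniformly random set of $2S-1$ rows contains the support of a given column with probability at least $\big(\frac S{M-S+1}\big)^d$. Since $\frac1S\leq2(\omega-1)$, one has $\frac{M-S+1}S\leq4\omega-3\leq\omega^4$. Any $2S$ columns are independent, so the set contains fewer than $2S$ supports. Hence $N\omega^{-4d}\leq2S$, which gives $d\geq\frac{\ln L}{8\ln\omega}$. Together with $d\geq1$ this is the claim.

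For the first statement note that zero rows may be added. A single sensor with $2S+1$ rows has column weight at most $3S$. It remains to achieve $\Oh(1+\frac{\ln L}{\ln\omega})$.

Let $M\geq12S$. Apply Lemma~\ref{lem:pattern} with $\beta=1$ and $B=\lfloor\frac M3\rfloor$, so that $\frac1\theta\geq\frac\omega2\geq\sqrt\omega$. Give every sensor three rows. Corollary~\ref{cor:order} with $\epsilon=0$ yields order $S$, and the column weight is $3d=\Oh(1+\frac{\ln L}{\ln\omega})$.

Let $M<12S$ and set $m:=M-2S<10S$. Since $\ln\omega\leq\frac m{2S}$, it suffices to achieve $\Oh(\frac Sm\ln L)$. For $m<12$ the single sensor does so. Let $m\geq12$, set $S_j:=\lceil S2^{-j}\rceil$ and let $J$ be the first index with $S_J\leq\frac m{12}$. Then $J\geq1$ and $S_J>\frac m{24}$. Start with $2S_J$ sensors from Lemma~\ref{lem:pattern} with $\beta=1$ and three rows each. This gives order $S_J$ with at most $\frac m2$ rows and column weight $\Oh(\ln\frac N{S_J})=\Oh(\frac Sm\ln L)$.

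For $j=J-1,\dots,0$ the order is now raised from $S_{j+1}$ to $S_j$ by Lemma~\ref{lem:two}, applied with
\[
s_j:=S_j-S_{j+1}\qquad\text{and}\qquad s_j+e_j\text{ sets},\qquad\text{where }e_j:=\Big\lfloor\frac{m2^{-j/2}}{14}\Big\rfloor.
\]
These steps add at most $2S+2\sum_je_j\leq2S+\frac m2$ rows, so there are at most $M$ rows in total. For $j<J$ one has $S_j>\frac m{12}\geq1$. Hence $\frac13S2^{-j}\leq s_j\leq S2^{-j}$ and $S2^{-j}>\frac m{24}$.

If $e_j=0$, take all sets equal to $[N]$. The column weight grows by $2s_j\leq28\frac Sm2^{-j/2}$. If $e_j\geq1$, take the sets from Lemma~\ref{lem:pattern} with $\beta=1$ and sparsity $s_j$. Then $\ln\frac1\theta\geq\frac{e_j}{s_j+e_j}$, and the column weight grows by
\[
\Oh\Big(\Big(1+\frac{s_j}{e_j}\Big)\ln\frac{3\e^2N}{s_j}\Big)=\Oh\Big(\frac Sm\,2^{-j/2}(\ln L+j)\Big).
\]
Summing over $j$ finishes the proof.
\end{proof}
Thus, up to an absolute factor, convex recovery of non-negative vectors needs no denser matrices than injectivity on $\Sigma_S$ does. Note that Theorem~\ref{thm:weight} makes no statement about the size of the entries.

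\section{Bound for the Robustness Constant}
The constant in Proposition~\ref{prop:zj} comes from compactness and may deteriorate with the dimension. In this section that is prevented at the sampling rate $(2+\epsilon)S$. The following known property of lossless expanders is used for a small block of rows.
\begin{Lemma}[\cite{BGIKS} and Chapter 13 of \cite{FR}]\label{lem:expander}
There is an absolute constant $c$ with the following property. For $1\leq s\leq\frac N2$ there is a $0/1$ matrix $\E$ with $N$ columns and at most $cs\ln\frac{\e N}s$ rows, whose columns all contain the same positive number of at most $c\ln\frac{\e N}s$ ones, such that
\[
\norm{\vv|_P}\leq\tfrac13\norm{\vv|_{P^c}}+2\norm{\E\vv}\qquad\text{for all }\vv\in\R^N\text{ and }\#P\leq s.
\]
\end{Lemma}
\begin{Theorem}[Sparse and Robust Matrices with $(2+\epsilon)S+1$ Rows]\label{thm:robust}
There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1]$, $S\geq1$ and $N\geq4S$, and set
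\[
K:=\exp\Big(\Big(\frac N{\epsilon S}\Big)^{C/\epsilon}\Big).
\]
There is a matrix $\A$ with non-negative integer entries, at most $(2+\epsilon)S+1$ rows, column weight at most $C\epsilon^{-2}\ln\frac NS$ and column sums at most $K$, such that
\begin{equation}\label{eq:robust}
\norm\vv\leq K\norm{\A\vv}\qquad\text{for all }\vv\in\R^N\text{ with at most }S\text{ negative entries.}
\end{equation}
In particular, for all $\x\geq0$, all $\y$ and all minimizers $\x^\#$ of $\norm{\A\z-\y}$ over $\z\geq0$ one has
\[
\norm{\x^\#-\x}\leq(1+K^2)\inf_{\z\in\Sigma_S\cap\R^N_+}\norm{\z-\x}+2K\norm{\y-\A\x}.
\]
\end{Theorem}
\begin{proof}
The last statement is \cite[Theorem~2.6]{ZJ}, since the robustness constant defined there is at least $\frac1K$ and the normalization constant is at most $K$. Set $L:=\frac NS$ and $\Lambda:=\frac L\epsilon$, and note that $\ln\Lambda\leq\epsilon^{-1}\ln L$. Below, $c_1>0$ is a small absolute constant and $C_1:=\max\{108,c_1^{-1}\}$.

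Let $S<C_1\epsilon^{-2}\ln L$. Take one sensor with $2S+1$ rows, zero weights and $R:=(3N)^{2S+1}$. A vector with at most $S$ negative entries cannot have $S+1$ negative leaders, so Lemma~\ref{lem:signs} gives $\norm\vv\leq NR\norm{\A\vv}$. Since $\ln(NR)\leq\Lambda^{\Oh(1)}$, all claims hold. From now on let $S\geq C_1\epsilon^{-2}\ln L$.

\emph{The matrix.} Set $s:=\lceil c_1\epsilon S/\ln\Lambda\rceil$. The number inside the brackets is at least $1$, so $s\leq2c_1\epsilon S/\ln\Lambda$. Further, $\ln\frac{\e N}s\leq(3+\ln\frac1{c_1})\ln\Lambda$. If $c_1$ is small, then $s\leq S$, and the matrix $\E$ of Lemma~\ref{lem:expander} has at most $\frac{\epsilon S}4$ rows and column weight $\Oh(\ln\Lambda)$. Set
\[
\eta:=\frac\epsilon{12},\qquad k:=\Big\lceil\frac1\eta\Big\rceil,\qquad B:=\Big\lceil\frac{(1+2\eta)S}k\Big\rceil.
\]
Apply Lemma~\ref{lem:pattern} with $\beta=\frac{1+\eta}k$. Then $\ln\frac1\theta\geq\frac\eta2$, so $d=\Oh(\epsilon^{-1}\ln L)$. The sensors have size at most $\Delta:=d\lceil\frac NB\rceil$, and
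\begin{equation}\label{eq:exp}
k\,\#\Nb(U)\geq(1+\eta)\,\#U\qquad\text{whenever }\#U\leq S.
\end{equation}
Give every sensor $2k+1$ rows, and set
\[
R:=\max\Big\{(3\Delta)^{2k+1},\Big\lceil\frac{6kdS}{\eta s}\Big\rceil\Big\},\qquad
J:=1+\Big\lceil\frac{\ln(S/s)}{\ln(1+\eta/4)}\Big\rceil,\qquad
W:=\Big\lceil\Big(100\e^2\frac NsJd\Delta^4\Big)^{4/\eta}\Big\rceil.
\]
The numbers $k$, $d$, $\Delta$, $\frac Ns$, $J$ and $\ln R$ are at most $\Lambda^{\Oh(1)}$, and $W\leq\Lambda^{\Oh(1/\epsilon)}$. Let $\A$ be the stack of $\E$ and a local Vandermonde matrix with weights in $\{0,\dots,W-1\}$. The number of rows is at most
\[
\frac{\epsilon S}4+(2+\eta)(1+2\eta)S+2k+1\leq(2+\epsilon)S.
\]
The column weight is $\Oh(\epsilon^{-2}\ln L)$, and the entries are at most $R^W$. So the column sums are at most $K$ if $C$ is large.

\emph{The weights.} Call $b\in\Nb(T')$ tied for $(T',\phi)$ if $\#D_b(T',\phi)\geq k+1$. The weights can be chosen such that
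\begin{equation}\label{eq:ties}
k\cdot\#\{b:b\text{ is tied for }(T',\phi)\}\leq\Big(1+\frac\eta4\Big)\#T'
\end{equation}
for all $T'$ with $\#T'\geq\frac s2$ and all $\phi:T'\to\{-1-J(W+1),\dots,0\}$. To see this, draw them as in Lemma~\ref{lem:random}. For $\#T'=u$ there are at most $(2\e N/s)^u$ sets and $(4JW)^u$ functions. A violation requires $\lfloor(1+\frac\eta4)\frac uk\rfloor+1\leq u$ tied sensors among at most $du$, and these can be chosen in at most $(\e d)^u$ ways. So \eqref{eq:ties} fails with probability at most
\[
\sum_{u\geq1}\Big(8\e^2\frac NsJdW\Big(\frac{2\Delta^2}W\Big)^{1+\eta/4}\Big)^u\leq\sum_{u\geq1}3^{-u}<1.
\]

\emph{Many large negative entries.} Let $\vv$ have negative set $T$ with $\#T\leq S$, and normalize $\norm\vv=S$. If $\norm{\E\vv}\geq\frac S{16}$, then \eqref{eq:robust} holds. Assume the opposite. Let $P$ index the $s$ negative entries of largest absolute value, or all of them if there are fewer. Lemma~\ref{lem:expander} gives $\norm{\vv|_P}\leq\frac14\norm\vv+\frac32\norm{\E\vv}$, and the equal column sums give $\sum_nv_n\leq\norm{\E\vv}$. Inserting both into $\norm\vv=\sum_nv_n+2\sum_nv_n^-$ yields
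\[
S=\norm\vv\leq8\norm{\E\vv}+4\sum_{n\notin P}v_n^-.
\]
Hence the last sum is at least $\frac S8$. It has at most $S$ non-zero terms, so at least $s$ negative entries have absolute value at least $\frac18\geq\frac1R$.

\emph{A range of levels with few new entries.} Let $\phi$ be the levels of $\vv$, and set
\[
T_j:=\{n\in T:\phi_n\geq-1-j(W+1)\},\qquad Z:=\{n\in T:\phi_n\geq1\}.
\]
Then $\#T_0\geq s$ and $\#Z\leq\frac SR\leq\frac{\eta s}{6kd}$. Since $(1+\frac\eta4)^Js>S$, there is a $j<J$ with $\#T_{j+1}\leq(1+\frac\eta4)\#T_j$. Set
\[
T':=T_{j+1}\setminus Z,\qquad Y:=\Nb(T_j)\setminus\Nb(Z).
\]
The set $T'$ has at least $\frac s2$ elements, and \eqref{eq:ties} applies to it. By \eqref{eq:exp} one has $k\,\#Y\geq(1+\eta)\#T_j-\frac{\eta s}6$. So the number of sensors in $Y$ that are not tied for $(T',\phi)$ is at least
\[
\frac1k\Big(\Big(1+\eta-\Big(1+\frac\eta4\Big)^2\Big)\#T_j-\frac{\eta s}6\Big)\geq\frac{\eta s}{4k}.
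\]

Let $b$ be one of them. It sees no element of $Z$, and it sees some $n\in T_j$, for which $w_{b,n}+\phi_n\geq-1-j(W+1)$. Every $n'\in\Gamma_b\cap(T\setminus T_{j+1})$ satisfies $w_{b,n'}+\phi_{n'}\leq-4-j(W+1)$. Thus $D_b(T,\phi)=D_b(T',\phi)$, and this set has at most $k$ elements. Lemma~\ref{lem:signs} now gives $\norm{\A_b\vv}\geq\frac{\mu_b}R\geq R^{-2-J(W+1)}$. Summing over these sensors yields
\[
\norm{\A\vv}\geq\frac{\eta s}{4k}R^{-2-J(W+1)}\geq R^{-3-J(W+1)}\norm\vv.
\]
Since $(3+J(W+1))\ln R\leq\Lambda^{\Oh(1/\epsilon)}$, this proves \eqref{eq:robust}.
\end{proof}
For fixed $\epsilon$ the entries have polynomially many bits, so the decoder is a linear program of polynomial size. If $\frac NS$ is fixed as well, then the column weight, the entries and the constants in the error bound all stay bounded as $S\to\infty$, although only $2+\epsilon+o(1)$ measurements per non-zero entry are taken. The value of $K$ is far too large for applications, and no attempt has been made to optimize it. By \cite[Theorem~5.2]{ZJ} it has to grow at least polynomially in $\frac NS$.

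Two questions remain open. The first is how small $K$ can be at the minimal column weight. The second concerns sensors with one or two rows, for which Corollary~\ref{cor:order} gives order $0$. Example~\ref{ex:star} shows that non-negative matrices can fail for one row. It is not decided here whether entries of both signs always allow an order proportional to $h$.

\begin{thebibliography}{99}
\bibitem{ZJ} H.~B. Zarucha and P.~Jung, ``Non-negative sparse recovery at minimal sampling rate,'' arXiv:2409.00503, 2024.
\bibitem{DT} D.~L. Donoho and J.~Tanner, ``Sparse nonnegative solution of underdetermined linear equations by linear programming,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~102, 2005.
\bibitem{BGIKS} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss, ``Combining geometry and combinatorics: A unified approach to sparse signal recovery,'' in \emph{Proc. 46th Allerton Conference}, 2008.
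\bibitem{KDXH} M.~A. Khajehnejad, A.~G. Dimakis, W.~Xu, and B.~Hassibi, ``Sparse recovery of nonnegative signals with minimal expansion,'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011.
\bibitem{Tanner} R.~M. Tanner, ``A recursive approach to low complexity codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{SZ} B.~Sturmfels and A.~Zelevinsky, ``Maximal minors and their leading terms,'' \emph{Adv. Math.}, vol.~98, 1993.
\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol.~7, 1987.
\bibitem{Lovett} S.~Lovett, ``MDS matrices over small fields: A proof of the GM-MDS conjecture,'' in \emph{Proc. 59th FOCS}, 2018.
\bibitem{YH} H.~Yildiz and B.~Hassibi, ``Optimum linear codes with support-constrained generator matrices over small fields,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{GP} J.~E. Goodman and R.~Pollack, ``Upper bounds for configurations and polytopes in $\R^d$,'' \emph{Discrete Comput. Geom.}, vol.~1, 1986.
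\bibitem{Kalai} G.~Kalai, ``Many triangulated spheres,'' \emph{Discrete Comput. Geom.}, vol.~3, 1988.
\bibitem{PZ} J.~Pfeifle and G.~M. Ziegler, ``Many triangulated 3-spheres,'' \emph{Math. Ann.}, vol.~330, 2004.
\bibitem{Warren} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.
\bibitem{Padrol} A.~Padrol, ``Many neighborly polytopes and oriented matroids,'' \emph{Discrete Comput. Geom.}, vol.~50, 2013.
\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\end{thebibliography}
\end{document}
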